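# A Global Theory of Gradient-Based Rank-One Recovery in Leaky-ReLU Low-Rank Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential rank-one method fits a low-rank weight shift by repeatedly adding the top singular component of the negative loss gradient. For a Gaussian Leaky-ReLU teacher–student layer, the existing finite-sample guarantee is local. It needs small teacher–student angles, a spectral gap and a fresh batch at every stage, and its error bound grows geometrically with the number of stages. Does the procedure recover the target without these conditions?

We prove that it does. For every slope $\alpha\in(0,1)$, every base matrix and every rank-$r^\star$ target in $\mathbb R^{d\times m}$, the relative error after $k$ stages is at most $C(r^\star/k)^{c/\log(2/\alpha)}$. It also decays geometrically, at a dimension-dependent rate. One reused batch of size $\widetilde O(d\sqrt{\min\{r^\star+k,d,m\}})$ suffices. For ReLU, $O(d)$ samples give exact recovery whenever each pretrained neuron fits its labels better than the zero predictor. With periodic truncation, the adapter has rank at most $r^\star$ and reaches accuracy $\varepsilon$ in $O(r^\star\log(1/\varepsilon))$ stages, with a constant polynomial in the inverse slope or inverse initial margin.

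Sharpness examples separate three sample scales. Reuse needs $d$ samples for ReLU. A teacher-uniform descent guarantee needs order $d\sqrt{r^\star}$ for positive slopes. Fresh batches need order $dr^\star$ per stage for any dimension-free rate.

## 1 Introduction

Sequential rank-one learning assembles a low-rank matrix from pieces that are chosen one after another. It goes back to Hotelling (1933), and it offers a way to train a low-rank adapter (Hu et al., 2022) without fixing the rank in advance. Anonymous (2026) analyze such a procedure for one nonlinear layer. We call that work the *local theory*, and we give a global analysis of the same procedure in the same model.

**Problem statement.** A teacher labels $x\sim\mathcal N(0,I_d)$ by $\phi(x^\top(W_0+\Delta))$, where $\phi(z)=\max\{z,\alpha z\}$. The base $W_0$ is known and the low-rank shift $\Delta$ is not. At each stage the learner rescales the negative gradient of the squared loss, adds its best rank-one approximation to the weights, and freezes that piece. We ask whether the pieces sum to $\Delta$, how fast, and from how many samples.

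**What changes without locality.** The local theory compares the $k$th piece with the $k$th singular component of $\Delta$. Its multi-stage result (Theorem A.4 there) assumes that all teacher–student angles stay in an acute sector and that bias, noise and past error total at most a quarter of each spectral gap. Its error envelope is multiplied by a factor greater than one at every stage. Its sector-free convergence result (Corollary C.4 there) needs population gradients and $1-\alpha=O(\min\{d,m\}^{-1/2})$.

Far from the teacher, the gradient need not be close to the residual, so we use a different fact. If $A$ is the rescaled negative gradient and $\hat u$ its top left singular vector, the update is $\hat u\hat u^\top A$. Each neuron therefore takes a gradient step on its own loss along the shared direction $\hat u$. We show that this step lowers every neuron's loss, up to a sampling defect that vanishes for ReLU on a reused batch.

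**Contributions.**

- We prove a deterministic principle that turns columnwise descent into a dimension-free recovery rate (Theorem 4.1). Its exponent depends only logarithmically on the alignment between gradient and residual.
- We deduce global recovery for the unmodified procedure, with no gap or sector condition (Theorem 4.4). The result covers reused batches, scalar refinement and free two-factor stage solvers. Truncation gives a dimension-free linear rate at the target rank (Corollary 4.5).
- We construct instances that match the dependence of the sample conditions on dimension and rank, up to logarithms (Proposition 4.7).

## 2 Related Work

**Greedy low-rank methods and deflation.** Greedy rank-one methods have guarantees for smooth convex or restricted strongly convex objectives, often with refitting (Shalev-Shwartz et al., 2011; Yao & Kwok, 2016; Khanna et al., 2017). From this literature we take the device of bounding the gradient's top singular value through its correlation with a low-rank residual. Selecting the smallest step in a range of stages goes back to Jones (1987), and pruning after greedy selection is standard (Lee & Bresler, 2009). Our loss is neither convex nor smooth. Gap-free deflation bounds are known for PCA (Jambulapati et al., 2024). The analyses of sequential and parallel rank-one regression by Alizadeh Vandchali et al. (2025) and Su et al. (2026) treat linear models and assume gaps.

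**Low-rank fine-tuning and single neurons.** Zhang et al. (2025) prove linear convergence of preconditioned joint factor training in the ReLU model, from spectral initialization and for shifts that are small relative to the teacher. For one neuron, gradient–residual correlation inequalities appear in Soltanolkotabi (2017), Yehudai & Shamir (2020) and Frei et al. (2020). The condition that the initial loss beat the zero predictor is due to Vardi et al. (2021), who use it for small-step population gradient descent. Tholeti & Kalyani (2019) use one-sided quadratic bounds in place of smoothness. We need such statements uniformly on a finite batch, at the procedure's fixed step size, and along directions chosen by other neurons. Kovačević et al. (2026) prove a different advantage of data reuse, for single-index models.

## 3 Setup and Algorithm

Fix $\alpha\in[0,1)$ and any kink value $\phi'(0)\in[\alpha,1]$. Put
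$$\mu=\tfrac{1+\alpha^2}{2},\qquad W^\star=W_0+\Delta\in\mathbb R^{d\times m},\qquad \operatorname{rank}\Delta\le r^\star,\qquad p=\min\{d,m\},$$
with $r^\star\ge1$. A batch $\mathcal B$ consists of $N$ independent standard Gaussian inputs. Its loss is
$$\mathcal L_{\mathcal B}(W)=\frac1{2N}\sum_{x\in\mathcal B}\|\phi(x^\top W)-\phi(x^\top W^\star)\|^2 .$$

**Algorithm 1** (direction-locked recovery with spectral amplitudes; Anonymous, 2026). Start at $W^{\langle1\rangle}=W_0$. For $k=1,\dots,K$:

1. Form $A_k=-\nabla\mathcal L_{\mathcal B_k}(W^{\langle k\rangle})/\mu$.
2. Take a top singular triple $(\sigma_k,\hat u_k,\hat v_k)$ of $A_k$.
3. Set $U_k=\sigma_k\hat u_k\hat v_k^\top=\hat u_k\hat u_k^\top A_k$ and $W^{\langle k+1\rangle}=W^{\langle k\rangle}+U_k$.

In the *fresh* protocol the batches are independent. In the *reused* protocol they all coincide, and $K=\infty$ is allowed. Write
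$$\widehat\Delta^{(k)}=\sum_{i\le k}U_i,\qquad R_k=W^\star-W^{\langle k\rangle},\qquad \rho_k=\min\{r^\star+k-1,p\}.$$
Then $\operatorname{rank}R_k\le\rho_k$.

We measure progress on the first batch. Decompose its loss over columns as $\mathcal L_{\mathcal B_1}(W)=\sum_j\ell_j(w_j)$, and let $L_k=\sum_j\ell_j(w_j^{\langle k\rangle})$. The *initial margin* is the observable quantity
$$\tau=\min_{j:\,\ell_j(0)>0}\Big(1-\frac{\ell_j(w_j^{\langle1\rangle})}{\ell_j(0)}\Big),$$
with $\tau=1$ if there is no such column.

For a failure probability $\delta$, let $D=d+\log(2/\delta)$ under reuse and $D=d+\log(2K/\delta)$ with fresh batches. We always assume $N\ge D$, and set
$$\zeta=\frac DN\log^2\frac{eN}{D},\qquad \omega=\begin{cases}\alpha\zeta&\text{(reused)},\\ \sqrt\zeta&\text{(fresh)}.\end{cases}$$

## 4 Theory

We first state a deterministic principle, then the estimates that verify it in the Gaussian model, and then the recovery theorem. All proofs are in Appendix A.

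Unless stated otherwise, $c,C>0$ are universal constants that may change between occurrences, and $c_0>0$ is a fixed, sufficiently small universal constant. Lemma A.1 defines an event $\mathcal E$ of probability at least $1-\delta$. It depends only on the inputs, so statements on $\mathcal E$ hold simultaneously for all $W_0$ and $\Delta$.

### 4.1 Rank-one recovery from columnwise descent

**Theorem 4.1 (Descent-to-recovery principle).** *Let $W^{\langle1\rangle}=W_0,W^{\langle2\rangle},\dots,W^{\langle K+1\rangle}$ have increments of rank at most one. Let $A_k$ be any matrices, $\sigma_k=\|A_k\|_2$, and let $\ell_j$ be any column losses. Write $w,a,\mathbf r$ for the $j$th columns of $W^{\langle k\rangle},A_k,R_k$. Suppose that for some $H\ge1$ and $\kappa\in(0,1]$ the following hold for all columns and stages:*

- *(H1) $\|\mathbf r\|^2/H\le\ell_j(w)\le H\|\mathbf r\|^2$.*
- *(H2) $H\langle a,\mathbf r\rangle\ge\max\{\|a\|^2,\ \|\mathbf r\|\min(\|\mathbf r\|,\|w\|),\ \kappa\|\mathbf r\|^2\}$.*
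- *(H3) $L_{k+1}\le L_k-\sigma_k^2/H$.*
- *(H4) $\ell_j(w_j^{\langle k'\rangle})\le2\ell_j(w_j^{\langle k\rangle})$ whenever $0\le k'-k\le p/\kappa^2$.*

*Then, with constants depending only on $H$, every $k\le K$ satisfies*
$$L_{k+1}\le(1-c\kappa^2/\rho_k)L_k\tag{1}$$
*and*
$$\|\Delta-\widehat\Delta^{(k)}\|_F\le C\|\Delta\|_F\min\Big\{\Big(\frac{r^\star}{r^\star+k}\Big)^{c/\log(2/\kappa)},\ e^{-c\kappa^2k/p}\Big\}.\tag{2}$$
*Inequality (1) does not use (H4).*

Iterating (1) gives only the exponent $c\kappa^2$. The better exponent in (2) comes from the first two terms of (H2). They force a poorly aligned neuron to lie near the origin, where its current residual is close to an earlier residual that belongs to a much smaller subspace.

### 4.2 Gaussian Leaky-ReLU column estimates

For one neuron $w$ with teacher $w^\star$, put $\mathbf r=w^\star-w$. Let $\ell$ be its loss on a batch, $a=-\nabla\ell(w)/\mu$, and $\bar a$ the population version of $a$. Let $\tau(w)=1-\ell(w)/\ell(0)$, with $\tau(w)=1$ if $w^\star=0$.

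**Lemma 4.2 (Global geometry of one neuron).** *On $\mathcal E$, if $\zeta\le c_0$, the following hold for every batch and all $w,w^\star$.*

1. *$c\|\mathbf r\|^2\le\ell(w)\le C\|\mathbf r\|^2$.*
2. *$\langle a,\mathbf r\rangle\ge c\max\{\|a\|^2,\ \|\mathbf r\|\min(\|\mathbf r\|,\|w\|),\ \alpha\|\mathbf r\|^2,\ \tau(w)\|\mathbf r\|^2\}$.*
3. *$\|a-\bar a\|\le C\sqrt\zeta\|\mathbf r\|$. If $\|\mathbf r\|<\|w^\star\|$, then also $\|\bar a-\mathbf r\|\le(1-\alpha)^2\|\mathbf r\|^2/\|w^\star\|$.*

**Lemma 4.3 (Descent along every direction).** *Work on $\mathcal E$ with $\zeta\le c_0$. Compute $\ell$ on $\mathcal B_1$ and $a$ on any $\mathcal B_k$. For all $w,w^\star$ and all unit vectors $u$,*
$$\ell(w+uu^\top a)\le(1+C\omega^2)\,\ell(w)-c\,\langle u,a\rangle^2 .$$

Positive labels create concave kinks in the empirical loss, which cannot harm descent. Negative labels create convex kinks. ReLU has no negative labels. For $\alpha>0$, we bound the convex kinks by the concave ones using a relative deviation inequality. This is why reuse costs $\alpha\zeta$ rather than $\sqrt\zeta$.

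### 4.3 Multi-stage recovery

**Theorem 4.4 (Global recovery).** *Work on $\mathcal E$ with $\zeta\le c_0$, and let $0<\kappa\le\max\{\alpha,\tau\}$. Assume that*
$$\omega^2(r^\star+K)\le c_0\kappa^2,\qquad\text{or that}\qquad \kappa\le\alpha\ \text{ and }\ \omega^2p\le c_0\kappa^2,\tag{3}$$
*where $0\cdot\infty=0$. Then Algorithm 1 satisfies (1) and (2), with universal constants, for all $k\le K$.*

*Under reuse, each $U_k$ may be replaced by any update of rank at most one whose resulting loss is no larger than that of the spectral update. If no column loss increases, (1) and (2) still hold. If $\kappa\le\alpha$, then (1) holds without this columnwise requirement.*

**Reading the sample condition.** With $\rho=\min\{r^\star+K,p\}$, the following batch sizes suffice.

| Slope | Protocol | Initialization | $\kappa$ | Batch size |
|---|---|---|---|---|
| $\alpha=0$ | reused | $\tau>0$ | $\tau$ | $CD$ |
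| $\alpha>0$ | reused | arbitrary | $\alpha$ | $CD\sqrt\rho\log^2(2\rho)$ |
| any | fresh | $\max\{\alpha,\tau\}>0$ | $\max\{\alpha,\tau\}$ | $CD\frac{r^\star+K}{\kappa^2}\log^2\frac{r^\star+K}{\kappa}$ |

The first two rows allow $K=\infty$, so one finite batch gives $\widehat\Delta^{(k)}\to\Delta$. Their batch sizes do not depend on $\kappa$. By Lemma 4.2, $\sqrt{L_k}$ equals the parameter error up to universal factors, which gives an observable stopping test.

The margin condition includes the regime in which the local theory verifies its sector assumption, namely $\|\Delta\|_F\le\sin\theta_0\min_{w_j^\star\ne0}\|w^\star_j\|$ with $\theta_0<\pi/2$, once $\zeta$ is small relative to $\cos^4\theta_0$. More generally, if $\|\Delta_j\|\le\vartheta\|w_j^\star\|$ for each nonzero teacher column, then $\tau\ge1-(1+C\sqrt\zeta)\vartheta^2$ (Appendix A.4).

The columnwise requirement on a stage solver is easy to enforce. Zero every column of the update that raises that column's loss. This keeps the rank at most one and does not raise the total loss.

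**Corollary 4.5 (Dimension-free linear rate at the target rank).** *Use a reused batch. Let $r\ge r^\star$, $0<\kappa\le\max\{\alpha,\tau\}$ and $K_0=\lceil r(2/\kappa)^{C_1}\rceil$, for a large universal $C_1$. Starting from $Z_0=0$, obtain $Z_{t+1}$ from $Z_t$ as follows.*

1. *Run $K_0$ stages of Algorithm 1 from $W_0+Z_t$.*
2. *Replace the total adapter by a best approximation of rank at most $r$.*
3. *Zero each adapter column whose loss exceeds that of the corresponding column of $W_0$.*

*On $\mathcal E$, if $\zeta\le c_0$ and $\alpha^2\zeta^2(2r+K_0)\le c_0\kappa^2$, then for all $t$,*
$$\operatorname{rank}Z_t\le r,\qquad\|\Delta-Z_t\|_F\le C\,2^{-t}\|\Delta\|_F .$$

The local theory stops after $r\le r^\star$ stages. For comparison at that horizon we record an elementary bound. Let $\operatorname{tail}_r(M)$ be the Frobenius distance from $M$ to the matrices of rank at most $r$.

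**Proposition 4.6 (Gap-free bound after $r$ stages).** *For any surrogates $A_k$, with top singular triples $(\sigma_k,\hat u_k,\hat v_k)$, and any updates $U_k=s_k\hat u_k\hat v_k^\top$,*
$$\|\Delta-\widehat\Delta^{(r)}\|_F\le\operatorname{tail}_r(\Delta)+\sum_{k\le r}\big(2\|A_k-R_k\|_F+|s_k-\sigma_k|\big).$$
*For Algorithm 1 on $\mathcal E$, suppose $\zeta\le c_0$, $\omega^2r\le1$, and $\|\Delta_j\|\le\vartheta\|w_j^\star\|$ for all $j$, with $\vartheta\le c$. Then the sum is at most $Cr\big((1-\alpha)^2\vartheta+\sqrt\zeta\big)\|\Delta\|_F$.*

Under the hypotheses of the local theory's Theorem A.4, each summand is at most a constant times the corresponding increment of its envelope. Here there is no inverse gap and no geometric amplification.

### 4.4 Sharpness

**Proposition 4.7 (Sharpness of the sample and margin requirements).**

1. *Under reuse with $N<d$, some nonzero rank-one target leaves the algorithm at $W_0$ forever. The same happens for every target when $\alpha=\phi'(0)=0$ and $W_0=0$, a case of zero margin. For ReLU under reuse, on $\mathcal E$ with $\zeta\le c_0$, each column converges to its teacher or to zero, whatever $W_0$ is.*

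2. *Fix $\alpha\in[0,1)$ and integers $r,\nu$ with $1\le\nu\le(1-\alpha)^2r/60$. Let $m=r$, $\Delta=[e_1,\dots,e_r]$ and $W_0=d\Delta$. With fresh batches of size $N=\nu d$, for each fixed $K$ and as $d\to\infty$,*
$$\|\Delta-\widehat\Delta^{(K)}\|_F^2\ge\big(1-1/r-o_P(1)\big)\|\Delta\|_F^2 .$$

3. *Fix $\alpha\in(0,1)$ and integers $r,\nu$ with $C_\alpha\le\nu\le\alpha(1-\alpha)\sqrt r/10$, where $C_\alpha$ depends only on $\alpha$. Use one batch of size $N=\nu d$. With probability tending to one as $d\to\infty$, there exist $W_0,\Delta\in\mathbb R^{d\times r}$, with all teacher–student angles arbitrarily small, such that $A_1$ has a unique top dyad and*
$$\mathcal L_{\mathcal B_1}(W_0+s\hat u_1\hat v_1^\top)>\mathcal L_{\mathcal B_1}(W_0)>0\qquad\text{for every }s\ne0 .$$

In part 3, no amplitude satisfies (1), and exact line search never moves. In part 2, $\tau\to1$. For fixed accuracy, Theorem 4.4 therefore solves that instance in $O(r)$ stages with one batch of size $O(d\sqrt r\log^2r)$. For large $r$, fresh batches of the same size fail.

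## 5 Discussion

The local theory shows that a gap is necessary for identifying a prescribed singular dyad. Recovering $\Delta$ does not require that identification. It is enough for each stage to make progress, since later stages repair earlier errors. Nonlinear bias and sampling error then affect the rate without producing an error floor, once the batch satisfies (3).

**Implication for sequential LoRA.** The local theory observes experimentally that batch reuse works. It leaves reuse and free two-factor optimization outside its guarantee. Theorem 4.4 covers both, and needs no bound on how far a stage solver rotates away from the gradient dyad.

## 6 Limitations and Future Work

The results concern one layer, Gaussian inputs and noiseless labels. Constants are not optimized, and we report no experiments. High accuracy takes more than $r^\star$ stages, and the dimension-free linear rate uses truncation. We do not know whether the exponent in (2) is optimal. For ReLU, the rate needs a positive initial margin.

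Parts 2 and 3 of Proposition 4.7 limit this procedure and are not information-theoretic bounds: for $\alpha>0$ one could invert the activation and solve a linear system. The instance in part 3 depends on the batch. Whether $O(d)$ reused samples suffice for Algorithm 1 on a fixed teacher with $\alpha>0$ remains open.

## A Proofs of Main Theory Results

### A.1 Proof of Theorem 4.1

Constants in this proof depend on $H$.

**One stage.** Let $\Pi_k$ project onto the column space of $R_k$. By (H2), each column satisfies $\|\Pi_ka\|\ge\kappa\|\mathbf r\|/H$. Hence
$$\rho_k\sigma_k^2\ge\|\Pi_kA_k\|_F^2\ge\kappa^2\|R_k\|_F^2/H^2.\tag{4}$$
With (H1) and (H3), this proves (1) and the geometric bound in (2).

**Poorly aligned columns.** Define a column's alignment by $\psi=\langle a,\mathbf r\rangle/\|\mathbf r\|^2$, with $\psi=1$ if $\mathbf r=0$. Put
$$G=2H^2,\qquad\xi_t=\frac{4^{-2^t}}{4G^2},$$
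so that $\xi_0=1/(16G^2)$ and $\xi_t=4G^2\xi_{t-1}^2$. If $\psi<\xi_0$, then (H2) gives
$$\|w\|\le H\psi\|\mathbf r\|\le\|\mathbf r\|/3,\qquad\|a\|\le H\sqrt\psi\,\|\mathbf r\| .$$
In particular, $\frac34\|w^\star\|\le\|\mathbf r\|\le\frac32\|w^\star\|$.

Consider the same column at two stages, marking the second by primes, and suppose $\psi,\psi'<\xi_0$. Then $\|\mathbf r\|\le2\|\mathbf r'\|$. Since $\mathbf r'=\mathbf r+w-w'$,
$$\psi'\le\frac{\langle a',\mathbf r\rangle}{\|\mathbf r'\|^2}+G\sqrt{\psi'}\,(\psi+\psi').$$
Using $G\sqrt{\psi'}\le1/4$ and $G\sqrt{\psi'}\,\psi\le\psi'/4+G^2\psi^2$, we obtain
$$\psi'\le\frac{2\langle a',\mathbf r\rangle}{\|\mathbf r'\|^2}+2G^2\psi^2.\tag{5}$$

**A block of stages.** Let $T\ge0$ be minimal with $\xi_T\le\kappa/H$. Then $2^T\le C\log(2/\kappa)$. Starting at stage $k$, take consecutive windows of lengths
$$n_0=r^\star+k-1,\qquad n_t=\lceil\xi_t^{-2}\rceil n_{t-1}\quad(1\le t\le T).$$
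Their total length is $n=Bn_0$, where the integer $B$ does not depend on $k$ and $B+1\le e^{C2^T}\le(2/\kappa)^C$. If the block fits within the horizon, we claim that
$$L_{k+n}\le(1-c)L_k.\tag{6}$$
For $n>p/\kappa^2$ this follows from (1), so assume $n\le p/\kappa^2$.

Let $k_t$ minimize $\sigma_i$ over window $t$. The window lengths at least double, so $\operatorname{rank}R_{k_t}\le3n_t$. Fix a column. Its alignment at $k_T$ is at least $\kappa/H\ge\xi_T$. Hence there is a first $t$ at which its alignment $\psi'$ at stage $k_t$ is at least $\xi_t$. There are two cases.

- If $\psi'\ge\xi_0$, then $\|\Pi_{k_t}a'\|\ge\xi_0\|\mathbf r'\|$.
- Otherwise $t\ge1$, and the alignment at $k_{t-1}$ is below $\xi_{t-1}$. Then (5) gives $\langle a',\mathbf r\rangle\ge\xi_t\|\mathbf r'\|^2/4$, where $\mathbf r$ is the residual at $k_{t-1}$. Hence $\|\Pi_{k_{t-1}}a'\|\ge\xi_t\|\mathbf r'\|/8$.

By (H1) and (H4), the column's loss at stage $k+n$ is at most $2H\|\mathbf r'\|^2$. Summing over columns gives
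$$L_{k+n}\le C\sum_{t=0}^T\|\Pi_{k_t}A_{k_t}\|_F^2+C\sum_{t=1}^T\xi_t^{-2}\|\Pi_{k_{t-1}}A_{k_t}\|_F^2\le C\sum_{t=0}^Tn_t\sigma_{k_t}^2 .$$
By the choice of $k_t$ and (H3), the last sum is at most $\sum_{i=k}^{k+n-1}\sigma_i^2\le H(L_k-L_{k+n})$. Rearranging proves (6).

**Iteration.** Each block multiplies $r^\star$ plus the number of completed stages by $B+1$. The first $k$ stages therefore contain $\lfloor\log(1+k/r^\star)/\log(B+1)\rfloor$ complete blocks. Since $L_k$ is nonincreasing, (6) and (H1) give the remaining bound in (2). ∎

### A.2 Statement and proof of Lemma A.1

Write $P$ for Gaussian expectation and $P_N$ for a batch average. Let $\mathcal F$ consist of all functions
$$f(x)=Q_{s(x)}(x^\top u_1,x^\top u_2,x^\top u_3),$$
where $u_i\in\mathbb R^d$, $s(x)\in\{-1,0,1\}^3$ records the signs of the three arguments, and the $Q_s$ are 27 arbitrary quadratic forms. Say that $f$ has *size* $M$ if $|f(x)|\le M\max\{(x^\top v)^2,(x^\top v')^2\}$ for some unit vectors $v,v'$.

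**Lemma A.1 (Uniform relative deviation).** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for every batch, every $f\in\mathcal F$ of size $M$ and every $\epsilon\in(0,1]$,*
$$|P_Nf-Pf|\le\epsilon P|f|+C\zeta M/\epsilon.\tag{7}$$
*In particular, if $\zeta\le1$,*
$$|P_Nf-Pf|\le C\sqrt\zeta M.\tag{8}$$

*Proof.* We use three standard facts.

- Sets defined by a fixed Boolean formula in $s$ polynomial inequalities of degree at most $q$, with $k$ real parameters, have VC dimension at most $2k\log_2(8eqs)$ (Goldberg & Jerrum, 1995).
- For a class of sets with growth function $\mathbb S$, put $b=(\log\mathbb S(2N)+\log(8/\delta'))/N$. With probability at least $1-\delta'$, every set $S$ in the class satisfies $PS-P_NS\le2\sqrt{b\,PS}$ and $P_NS-PS\le2\sqrt{b\,P_NS}$. These are the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Section 5.1).
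- An $n\times d$ standard Gaussian matrix has norm above $\sqrt n+\sqrt d+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001).

The definition of $D$ absorbs a union bound over batches, so consider one batch. Put $\Lambda=\log(eN/D)\ge1$.

The sets $\{f>t\}$, with $f\in\mathcal F$ and $t\in\mathbb R$, have VC dimension $O(d)$ by the first fact. Sauer's lemma, the second fact and the AM–GM inequality give
$$|P_NS-PS|\le\epsilon PS+\frac{CD\Lambda}{\epsilon N}\tag{9}$$
for all these sets and all $\epsilon\in(0,1]$.

Let $X_I$ be the matrix of inputs indexed by $I\subseteq[N]$. The third fact and a union bound give $\|X_I\|_2^2\le C(D+|I|\log(eN/|I|))$ for all nonempty $I$. Treating $|I|\le D$ and $|I|>D$ separately, this is at most $C_2\Lambda(|I|+D)$ for some $C_2\ge2$. Put $t_0=C_2\Lambda$. For a unit vector $v$, the choice $I=\{i:(x_i^\top v)^2>t_0\}$ gives
$$P_N\big((x^\top v)^2-t_0\big)_+\le C_2D\Lambda/N .$$
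The corresponding population mean is at most $4e^{-t_0/2}\le4D/N$.

Now integrate (9) over $t\in[0,Mt_0]$, for both $f$ and $-f$. The two tail bounds control the part of $|f|$ above $Mt_0$. This proves (7). Taking $\epsilon=\sqrt\zeta$ and using $P|f|\le2M$ gives (8). ∎

### A.3 Proof of Lemma 4.2

Write $z=x^\top w$, $z^\star=x^\top w^\star$ and $y=\phi(z^\star)$. Then $\mu a=P_N[(y-\phi(z))\phi'(z)x]$. By (8), $P_N(x^\top u)^2\le2$ for all unit $u$.

**Part 1.** The odd part of $y-\phi(z)$, as a function of $x$, is $\frac{1+\alpha}2x^\top\mathbf r$. Also $|y-\phi(z)|\le|x^\top\mathbf r|$. Thus $(y-\phi(z))^2$ has size $\|\mathbf r\|^2$ and mean between $\|\mathbf r\|^2/4$ and $\|\mathbf r\|^2$. Apply (8).

**Part 2.** We have $\mu\langle a,\mathbf r\rangle=P_Ng$, where
$$g=\phi'(z)(y-\phi(z))(z^\star-z)\ge\phi'(z)(y-\phi(z))^2\ge0 .$$
Since $\phi'^2\le\phi'$, Cauchy–Schwarz gives $\mu^2\|a\|^2\le2P_Ng$. Since $\phi'\ge\alpha$, part 1 gives $P_Ng\ge c\alpha\|\mathbf r\|^2$. These are the first and third bounds.

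For the second bound, assume $w,\mathbf r\ne0$. For unit $v$, we have $\Pr(|x^\top v|\le1/16)\le1/16$. Hence every event $S$ of probability at least $1/4$ satisfies $P[|x^\top v||x^\top v'|1_S]\ge2^{-11}$ for all unit $v,v'$. We combine this with (8) in three cases. Each indicated event has probability at least $1/4$.

- If $w^\star=0$, then $g\ge(x^\top\mathbf r)^21_{\{z>0\}}$, so $P_Ng\ge c\|\mathbf r\|^2$.
- If $\angle(w,w^\star)\le\pi/2$, then $g\ge(x^\top\mathbf r)^21_{\{z>0,\,z^\star>0\}}$, so $P_Ng\ge c\|\mathbf r\|^2$.
- If $\angle(w,w^\star)>\pi/2$, then $g\ge|z||x^\top\mathbf r|1_{\{z>0>z^\star\}}$, so $P_Ng\ge c\|w\|\|\mathbf r\|$.

For the last bound, it remains to consider $w^\star\ne0$ and $\tau(w)>0$. Part 1 gives
$$c\,\tau(w)\|w^\star\|^2\le\ell(0)-\ell(w)\le P_N[y\phi(z)]\le2\|w^\star\|\|w\| .$$
Since $\|\mathbf r\|\le\|w^\star\|+\|w\|$, it follows that $\|w\|\ge c\,\tau(w)\|\mathbf r\|$. Now apply the second bound.

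**Part 3.** For unit $u$, the function $(y-\phi(z))\phi'(z)x^\top u$ has size $\|\mathbf r\|$. Thus (8) gives the first claim, for every kink value.

The second claim is a form of the local theory's bias bound. If $\|\mathbf r\|<\|w^\star\|$, the angle $\theta$ between $w$ and $w^\star$ is acute, and $2\theta/\pi\le\sin\theta\le\|\mathbf r\|/\|w^\star\|$. For $z\ne0$,
$$y-\phi(z)=\phi'(z)\,x^\top\mathbf r+(1-\alpha)|z^\star|1_{\{zz^\star<0\}}.$$
Symmetry under $x\mapsto-x$ gives $P[\phi'(z)^2xx^\top]=\mu I$, and then
$$\mu(\bar a-\mathbf r)=\tfrac{(1-\alpha)^2}2\,P\big[\operatorname{sign}(z)|z^\star|1_{\{zz^\star<0\}}\,x\big].$$
The event $\{zz^\star<0\}$ has probability $\theta/\pi$, and $|z^\star|\le|x^\top\mathbf r|$ on it. Polar coordinates in the plane of $w,w^\star$ bound the norm of the expectation by $2\theta\|\mathbf r\|/\pi$. Since $\mu\ge1/2$, the claim follows. ∎

### A.4 Proof of Lemma 4.3

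Put $\eta=1-\alpha$ and $\lambda=1-\eta/2+\eta^2/8$. Then $\max\{\alpha,5/8\}\le\lambda\le1$. Let $\chi=\phi'(z)$ if $w\ne0$, and $\chi=\lambda$ if $w=0$. Define $\tilde a=P_N[(y-\phi(z))\chi x]/\mu$. Thus $\tilde a=a$ when $w\ne0$, and $a=(\phi'(0)/\lambda)\tilde a$ when $w=0$.

For any $h$, write $z'=x^\top(w+h)$. Expanding the square gives
$$\ell(w+h)-\ell(w)=-\mu\langle\tilde a,h\rangle+P_Nq-P_N[y\beta],\tag{10}$$
where
$$q=\tfrac12\phi(z')^2-\tfrac12\phi(z)^2-\phi(z)\phi'(z)(z'-z),\qquad\beta=\phi(z')-\phi(z)-\chi\cdot(z'-z).$$

**The smooth term.** The function $\phi^2/2$ is convex with a 1-Lipschitz derivative, so $0\le q\le(x^\top h)^2/2$. Symmetry gives $P\phi(z)^2=\mu\|w\|^2$ and $P[\phi(z)\phi'(z)x]=\mu w$. Hence $Pq=\mu\|h\|^2/2$, and (8) yields
$$P_Nq\le(\mu/2+C\sqrt\zeta)\|h\|^2 .$$

**The kink term.** We have $0\le\beta\le\eta|x^\top h|$. Moreover, $\beta=0$ unless $zz'\le0$. In that case $|z|\le|x^\top h|$, and so $|z^\star|\le|x^\top\mathbf r|+|x^\top h|$. The nonnegative functions $f_\pm=\max\{\pm z^\star,0\}\,\beta\in\mathcal F$ therefore have size $\eta(\|\mathbf r\|+\|h\|)\|h\|$. They satisfy $y\beta=f_+-\alpha f_-$.

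If $w\ne0$, then $\beta=\eta|z'|1_{\{zz'<0\}}$ almost everywhere, which is even in $x$. If $w=0$, then $\beta=\frac\eta2(|z'|-\eta z'/4)$. In both cases, substituting $-x$ for $x$ gives
$$Pf_-\le\frac{4+\eta}{4-\eta}\,Pf_+ .$$
Take $\epsilon=\eta/12$. Since $(1+\eta)(4-\eta)\ge4+2\eta$,
$$(1+\eta)(4-\eta)(1-\epsilon)-(4+\eta)(1+\epsilon)\ge\eta-11\epsilon\ge0 .$$
Thus $(1+\eta)(1-\epsilon)Pf_+\ge(1+\epsilon)Pf_-$. Using $\alpha(1+\eta)\le1$ and then (7),
$$P_N[y\beta]\ge\alpha\big[(1+\eta)P_Nf_+-P_Nf_-\big]\ge-C\alpha\zeta(\|\mathbf r\|+\|h\|)\|h\| .$$
Here the factor $\eta$ in the size cancels the factor $1/\epsilon$. Substituting in (10), for all $w,w^\star,h$,
$$\ell(w+h)\le\ell(w)-\mu\langle\tilde a,h\rangle+(\mu/2+C\sqrt\zeta)\|h\|^2+C\alpha\zeta\|\mathbf r\|\|h\|.\tag{11}$$

**The step.** Apply (11) on $\mathcal B_1$ with $h=uu^\top a$, where $a$ is computed on $\mathcal B_k$. On $\mathcal B_k$, the vector $a$ equals $\tilde a$ times a factor in $[0,8/5]$, so $\langle\tilde a,h\rangle\ge\frac58\|h\|^2$. With fresh batches, the vectors $\tilde a$ on $\mathcal B_1$ and $\mathcal B_k$ differ by at most $C\sqrt\zeta\|\mathbf r\|$, by Lemma 4.2(3). In both protocols,
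$$\ell(w+h)\le\ell(w)-(\mu/8-C\sqrt\zeta)\|h\|^2+C\omega\|\mathbf r\|\|h\| .$$
The AM–GM inequality and Lemma 4.2(1) finish the proof. ∎

**The margin bound.** At $w=w^\star$, (11) reads $\ell(w^\star+h)\le(\mu/2+C\sqrt\zeta)\|h\|^2$. By (8), $\ell(0)\ge(\mu/2-C\sqrt\zeta)\|w^\star\|^2$. Taking $h=-\Delta_j$ gives the bound $\tau\ge1-(1+C\sqrt\zeta)\vartheta^2$ stated in Section 4.3.

### A.5 Proof of Theorem 4.4

We verify the hypotheses of Theorem 4.1 with a universal $H$. Hypothesis (H1) is Lemma 4.2(1).

Each column is updated by $\hat u_k\hat u_k^\top a$. Lemma 4.3 therefore gives
$$\ell_j(w_j^{\langle k'\rangle})\le e^{C\omega^2(k'-k)}\ell_j(w_j^{\langle k\rangle})\qquad(k\le k'\le K+1).\tag{12}$$
If $k'-k\le\min\{K,p/\kappa^2\}$, either alternative in (3) gives $\omega^2(k'-k)\le c_0$. This proves (H4).

The first two terms of (H2) follow from Lemma 4.2(2) on $\mathcal B_k$. So does the third when $\kappa\le\alpha$. Otherwise $\kappa\le\tau$ and the first alternative in (3) holds. For every nonzero teacher column, (12) then gives
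$$\ell_j(w_j^{\langle k\rangle})\le(1+\kappa/2)(1-\kappa)\ell_j(0)\le(1-\kappa/2)\ell_j(0).$$
Lemma 4.2(2) yields $\langle a,\mathbf r\rangle\ge c\kappa\|\mathbf r\|^2$ on $\mathcal B_1$, for all columns. Passing to a fresh batch changes the left side by at most $C\sqrt\zeta\|\mathbf r\|^2\le C\sqrt{c_0}\,\kappa\|\mathbf r\|^2$. This proves (H2) for small $c_0$.

Finally, sum Lemma 4.3 over columns and apply (4), which uses only (H2):
$$L_{k+1}\le L_k-c\sigma_k^2+C\omega^2L_k\le L_k-\big(c-C\omega^2\rho_k/\kappa^2\big)\sigma_k^2 .$$
By (3), $\omega^2\rho_k/\kappa^2\le c_0$, which proves (H3).

For a replacement update, the last inequality holds for the spectral update at the current iterate, and hence for any update with no larger loss. The rank bound is unchanged. If no column loss increases, (12) is immediate and the whole proof applies. If $\kappa\le\alpha$, then (H1)–(H3) do not use (12), so (1) holds in any case. ∎

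### A.6 Proofs of Corollary 4.5 and Proposition 4.6

*Proof of Corollary 4.5.* Zeroing columns does not increase rank, so $\operatorname{rank}Z_t\le r$. The instance with base $W_0+Z_t$ and target $\Delta-Z_t$ has rank at most $2r$. By step 3, its margin is at least $\tau$. Theorem 4.4 applies to it because $\mathcal E$ is uniform over instances.

For large $C_1$, (2) shows that the adapter $\widetilde Z$ after step 1 satisfies $\|\widetilde Z-\Delta\|_F\le\epsilon_0\|Z_t-\Delta\|_F$, where $\epsilon_0$ is as small a universal constant as we wish. Since $\operatorname{rank}\Delta\le r$, step 2 at most doubles this error. Step 3 does not increase the loss. By Lemma 4.2(1), each round multiplies the loss by at most $C\epsilon_0^2\le1/4$. Iterate, and apply Lemma 4.2(1) once more. ∎

*Proof of Proposition 4.6.* The map $\operatorname{tail}_i$ is 1-Lipschitz, and $\operatorname{tail}_i(A_k-\sigma_k\hat u_k\hat v_k^\top)=\operatorname{tail}_{i+1}(A_k)$. Hence
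$$\operatorname{tail}_{r-k}(R_{k+1})\le\operatorname{tail}_{r-k+1}(R_k)+2\|A_k-R_k\|_F+|s_k-\sigma_k| .$$
Summing over $k\le r$ proves the first claim.

Inequality (12) needs only Lemma 4.3. With $\omega^2r\le1$, it bounds the $j$th residual column by $C\|\Delta_j\|\le C\vartheta\|w_j^\star\|$ at all these stages. Lemma 4.2(3) then gives $\|A_k-R_k\|_F\le C((1-\alpha)^2\vartheta+\sqrt\zeta)\|\Delta\|_F$. ∎

### A.7 Proof of Proposition 4.7

**Part 1.** If $N<d$, take $\Delta=uv^\top$ with $u$ orthogonal to every input. The gradient at $W_0$ vanishes. It also vanishes when $W_0=0$ and $\phi'(0)=0$.

For ReLU under reuse, $\omega=0$, so Lemma 4.3 gives $\sum_k\sigma_k^2<\infty$. By Lemma 4.2(2), each column satisfies $\min(\|\mathbf r\|,\|w\|)\le C\|a\|\le C\sigma_k\to0$. Its increments also tend to zero. It therefore converges to $w^\star$ or to $0$.

For the remaining parts, put $E=[e_1,\dots,e_r]$ and $v=r^{-1/2}(1,\dots,1)^\top\in\mathbb R^r$.

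**Part 2.** We prove by induction on $k$ that
$$R_k=\bar R+o_P(1),\qquad\bar R=E(I-vv^\top)+bv^\top,\tag{13}$$
where $\|b\|=O_P(1)$ and either $b=Ev$ or $E^\top b=0$. Errors are in Frobenius norm. This suffices, since $\|\bar R\|_F^2=r-1+\|b\|^2$. At $k=1$, take $b=Ev$.

*The Gram matrix of the gradient.* Condition on the past. Then $A_k=P_N[x\,g(x)^\top]$, where
$$g_j(x)=\big(\phi(x^\top w_j^\star)-\phi(x^\top w_j)\big)\phi'(x^\top w_j)/\mu,\qquad|g_j(x)|\le2|x^\top\mathbf r_j| .$$
Define $\bar g_j(x)=\phi'(x_j)^2\,x^\top\bar Re_j/\mu$, where $x_j$ is the $j$th coordinate, and let $\Gamma=P[\bar g\bar g^\top]$. We have $g_j=\phi'(x_j)^2x^\top\mathbf r_j/\mu$ unless $|x^\top\mathbf r_j|\ge(d+1)|x_j|$. That event has probability $o_P(1)$, so Cauchy–Schwarz and (13) give $\|g-\bar g\|_{L^2(P)}=o_P(1)$. Also, $P[x\bar g^\top]=\bar R$.

Let $V$ be the span of the columns of $E$ and $R_k$, so $\dim V\le2r$. The function $g$ depends only on the projection of $x$ onto $V$. By Chebyshev's inequality, the projection of $A_k$ onto $V$ is $\bar R+o_P(1)$.

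Let $\Xi$ be the projection of $A_k$ onto $V^\perp$. Given the $V$-components of the inputs, its rows in an orthonormal basis of $V^\perp$ are independent $\mathcal N(0,P_N[gg^\top]/N)$ vectors. Since $r$ is fixed and $N=\nu d$, the law of large numbers gives
$$A_k^\top A_k=S+o_P(1),\qquad S=(I-vv^\top)+\|b\|^2vv^\top+\Gamma/\nu .$$

*Its top eigenvector.* The first $r$ coordinates of $b$ are equal. Permuting the first $r$ coordinates of $x$ thus shows that $S$ is invariant under simultaneous permutations of rows and columns. So $S$ has one eigenvalue on $v$ and one on $v^\perp$.

The hypothesis forces $r\ge60$. We have $P\bar g_j=(1-\alpha^2)\bar R_{jj}/(\mu\sqrt{2\pi})$ and $\bar R_{jj}\ge1-1/r$. Hence the eigenvalue on $v$ is at least
$$\|b\|^2+\frac{(P[v^\top\bar g])^2}{\nu}\ge\|b\|^2+\frac{(1-\alpha)^2r}{10\nu}\ge\|b\|^2+6 .$$
Since $\operatorname{tr}\Gamma\le4\|\bar R\|_F^2$, the eigenvalue on $v^\perp$ is at most
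$$1+\frac{4(r-1+\|b\|^2)}{r-1}\le\|b\|^2+5 .$$
The gap is at least one, so $\hat v_k\hat v_k^\top=vv^\top+o_P(1)$. Using $U_k=A_k\hat v_k\hat v_k^\top$,
$$R_{k+1}=E(I-vv^\top)-\Xi vv^\top+o_P(1).$$
The new vector $b=-\Xi v$ has norm $O_P(1)$ and satisfies $E^\top b=0$. This closes the induction.

**Part 3.** Take $\delta=e^{-d}$ and work on $\mathcal E$. A large $C_\alpha$ makes both $\zeta$ and $1/r$ as small as needed in terms of $\alpha$. Write $x_{ij}$ for the $j$th coordinate of the $i$th input.

*Placing the neurons on kinks.* Let $n=\lfloor d/3\rfloor$. For $j\le r<d$, each of the two events $\{x_{ij}\le-1,\ \pm x_{id}\in[1,2]\}$ has probability above $0.02$. With probability tending to one, the first $20d$ inputs therefore contain $n$ inputs of each type, for every $j$. Let $I_j$ index these $2n$ inputs. With probability tending to one, the matrix of the first $20d$ inputs also has norm at most $6\sqrt d$.

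Almost surely, any $d$ inputs are linearly independent. So there is a unit vector $b_j$ orthogonal to $x_i$ exactly when $i\in I_j$. Let the $j$th column of $W_0$ be $Mb_j$, with $M$ large.

*Choosing the target.* Set
$$A^\circ=E(I-vv^\top)+2e_dv^\top .$$
Its singular values are $2,1,\dots,1$ and its top dyad is $e_dv^\top$. Its columns satisfy $\|a_j^\circ-e_j\|=\sqrt{5/r}$.

Let $a_j(\mathbf r)$ be the rescaled negative gradient at $Mb_j$ for the teacher $Mb_j+\mathbf r$. It is continuous in $\mathbf r$. By Lemma 4.2(3), for large $M$ we have $\|a_j(\mathbf r)-\mathbf r\|\le\epsilon:=C\sqrt\zeta$ whenever $\|\mathbf r\|\le3$. The map $\mathbf r\mapsto a_j^\circ+\mathbf r-a_j(\mathbf r)$ thus sends the closed $\epsilon$-ball around $a_j^\circ$ into itself. Brouwer's theorem provides a fixed point, which we take as $\Delta_j$. Then
$$A_1=A^\circ,\qquad\|\Delta_j-e_j\|\le\epsilon+\sqrt{5/r}\le\alpha/200 .$$
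The initial loss is positive, and all teacher–student angles tend to zero as $M\to\infty$.

*The loss along the top dyad.* By Lemma 4.2(1), the claimed inequality holds for $|s|>C\sqrt r$, a threshold independent of $M$. For $|s|\le C\sqrt r$, each column moves by $h=se_d/\sqrt r$. If $M$ is large, this changes no activation sign of column $j$ outside $I_j$, so $\beta$ in (10) vanishes there.

On $I_j$ we have $z=0$ and $\|h\|\le|z'|\le2\|h\|$, with $n$ inputs of each sign when $s\ne0$. For any kink value,
$$\sum_{i\in I_j}\beta_i\ge n(1-\alpha)\|h\|,\qquad0\le\beta_i\le2(1-\alpha)\|h\| .$$
The labels on $I_j$ satisfy $y_i=\phi(x_i^\top\Delta_j)\le-\alpha+|x_i^\top(\Delta_j-e_j)|$. By Cauchy–Schwarz, the last terms sum to at most $6d\alpha/200$. For large $d$, it follows that
$$-P_N[y\beta]\ge\frac{\alpha(1-\alpha)(n-0.06d)}{N}\|h\|\ge\frac{\alpha(1-\alpha)}{4\nu}\|h\| .$$
Sum (10) over the $r$ columns, using $q\ge0$ and $\langle A_1,e_dv^\top\rangle=2$:
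$$\mathcal L_{\mathcal B_1}(W_0+se_dv^\top)-\mathcal L_{\mathcal B_1}(W_0)\ge|s|\Big(\frac{\alpha(1-\alpha)\sqrt r}{4\nu}-2\Big)\ge\frac{|s|}2 .$$
This is positive for every $s\ne0$. ∎
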